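# On the Secrecy of Optimal Codes for the Gaussian Cognitive Interference Channel with Channel State

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the Gaussian cognitive interference channel in which the primary receiver eavesdrops on the cognitive message. A Gaussian state, with arbitrary gains to the two receivers, is known non-causally only at the cognitive transmitter. For single-antenna terminals in weak interference, we prove that all code sequences achieving a given Pareto-optimal rate pair have the same equivocation rate, and we find this rate. An exact condition follows for secrecy to cost no rate. Below capacity, Gaussian dirty paper coding with time sharing maximizes every weighted sum of the rates and the equivocation in which the cognitive rate weighs at least as much as the primary rate. This second result holds in weak interference for any numbers of antennas. Its restriction on the weights cannot be dropped: on an open set of weak interference channels with a scalar state, a non-Gaussian auxiliary variable does strictly better.

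## I. INTRODUCTION

Channels with a state known at the transmitter go back to Shannon [1]. Gel'fand and Pinsker [2] found the capacity for a non-causal state by binning. Costa [3] showed that binning removes additive Gaussian interference at no cost in rate.

Mitrpant et al. [4] and Chen and Vinck [5] added an eavesdropper and showed that the same binning can hide the message. For the degraded scalar Gaussian channel, El-Halabi et al. [6] found the secrecy capacity within half a bit. Goldfeld et al. [7] improved the general lower bound by superposition coding.

Somekh-Baruch et al. [8] found the capacity region of the state-dependent Gaussian cognitive channel in weak interference, without secrecy. Secrecy without a state was treated in [9], [10]. Bafghi and Seyfe [11] combined the two problems and gave an achievable rate-equivocation region, which was extended in [12]. They observed in [11, Corollary 3] that the scheme of [8] is sometimes secure although it was not designed to be.

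This observation raises two questions. Is such secrecy a property of one scheme or of all optimal codes? And is the Gaussian evaluation of the region in [11] optimal?

In this paper we answer both for weak interference. Theorem 2, the main result, shows that on the Pareto boundary of the capacity region the equivocation formula of [11] is an identity obeyed by every code. It rests on a finite-blocklength result for a single link, Theorem 1. Theorem 3 shows that the Gaussian region is also optimal on the part of its boundary that favors the cognitive rate, and Theorem 4 shows that it is not optimal everywhere. We do not determine the rest of the boundary.

The closest results on arbitrary optimal codes are [13] and [14], which concern channels without a state. We borrow the combination of transportation inequalities and entropy continuity from Polyanskiy and Wu [15], and channel enhancement from [16], [17]. The idea of improving on a Gaussian law by a small perturbation is from Abbe and Zheng [18].

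Section II gives the model, Section III states the results, and Section IV concludes. The proofs are in the Appendices.

## II. CHANNEL MODEL

We call a random array *standard* if its entries are i.i.d. $\mathcal N(0,1)$. The channel is

$$Y_1=X_1+aX_2+g_1^TS+Z_1,\qquad Y_2=bX_1+X_2+g_2^TS+Z_2, \tag{1}$$

where the state $S\in\mathbb R^k$ and the noises are standard and independent. The two interfering signals can thus have any covariance. *Weak interference* means $0<|a|<1$.

A block of $n$ channel uses is written as a matrix with $n$ columns. For blocks we put $\langle O,O'\rangle=\frac1n\mathbb E[OO'^T]$ and $\|O\|^2=\operatorname{tr}\langle O,O\rangle$. Logarithms are natural, and $\mathsf C(x)=\frac12\log(1+x)$.

*Definition 1:* A code has uniform messages $W_t\in\{1,\dots,M_t\}$, $t=1,2$, independent of each other and of $S$. The block $X_1$ is a function of $W_1$. The block $X_2$ is a possibly random function of $(W_1,W_2,S)$. They satisfy $\|X_t\|^2\le P_t$, where $P_t>0$. Receiver $t$ estimates $W_t$ from $Y_t$.

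*Definition 2:* A code sequence achieves $(R_1,R_2)$ if its error probabilities vanish and $\liminf\frac1n\log M_t\ge R_t$. It achieves $(R_1,R_2,R_e)$, where $0\le R_e\le R_2$, if also $\liminf\frac1nH(W_2|Y_1)\ge R_e$. Secrecy is perfect, in this normalized sense, if $R_e=R_2$.

*Definition 3:* The capacity-equivocation region $\mathcal C$ is the set of achievable nonnegative triples. It is closed, by a diagonal argument.

## III. MAIN RESULTS

### A. The Known Inner Bound

For a single-letter law $P_SP_{X_1}P_{U,V,X_2|S,X_1}$ that meets the power constraints, let

$$\begin{aligned}
r_1&=I(U,X_1;Y_1)-I(U,X_1;S),\\
r_2&=I(V;Y_2)-I(V;U,X_1,S),\\
r_e&=I(V;Y_2)-I(V;U,X_1,Y_1).
\end{aligned}\tag{2}$$

When these are finite, [11, Theorem 1] and the usual quantization give the achievability of all nonnegative triples with

$$R_1\le r_1,\qquad R_2\le r_2,\qquad R_e\le\min\{R_2,r_e^+\}. \tag{3}$$

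This also follows from [5]. With a random primary codebook and a likelihood encoder, as in [7], the block $(U,X_1,S)$ is asymptotically i.i.d., and $S$ is asymptotically independent of the codebook given $(U,X_1)$. The cognitive link is then a wiretap channel with state $(U,X_1,S)$ and eavesdropper $(U,X_1,Y_1)$.

Applying (3) to several channel uses at once allows convex combinations of the vectors $(r_1,r_2,r_e)$. Let $\mathcal G\subseteq\mathcal C$ be the closed convex hull of the triples so obtained from jointly Gaussian laws, with $U$ and $V$ of any dimension.

For a Gaussian law we may *precode* as in [19]: subtract from $V$ the $(U,X_1)$-term of $\mathbb E[V|Y_2,U,X_1]$. Then $I(V;U,X_1|Y_2)=0$, and $r_2,r_e$ rise to

$$\begin{aligned}r_2&=I(V;Y_2|U,X_1)-I(V;S|U,X_1),\\ r_e&=I(V;Y_2|U,X_1)-I(V;Y_1|U,X_1).\end{aligned}\tag{4}$$

### B. The Equivocation of Every Optimal Code

Consider first a scalar dirty paper link and an eavesdropper with any number of antennas:

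$$Y=X+g^TS+N,\qquad Z=M\begin{pmatrix}X\\S\end{pmatrix}+N_Z .$$

Here $W$ is a finite message and $B$ is side information known to all. The state is standard and independent of $(B,W)$. The noises are standard and independent of $(B,W,X,S)$.

*Theorem 1:* (single link) Let $P>0$ and $0<\delta\le\frac12$. Suppose that, at some blocklength $n$,

$$\|X\|^2\le P,\qquad H(W|B)\le n(\mathsf C(P)+\delta),\qquad I(W;Y|B)\ge n(\mathsf C(P)-\delta).$$

Then

$$\Big|\tfrac1nH(W|B,Z)-\big[I^*(V;Y)-\max\{I^*(V;S),I^*(V;Z)\}\big]^+\Big|\le c_0\sqrt\delta\log\tfrac1\delta . \tag{5}$$

The constant $c_0$ depends only on $(P,g,M)$. The stars refer to one channel use with $X\sim\mathcal N(0,P)$ independent of $S$ and $V=X+\frac P{1+P}g^TS$.

*Proof:* See Appendix A. The idea is that near capacity the state must be close to a multiple of the codeword $V$ plus independent Gaussian noise.

For $g=e_2$ and $Z=aX+e_1^TS+N_Z$, define

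$$\Omega=|e_2|^2-\frac{\big(a(1+P)+e_1^Te_2\big)^2}{1+a^2P+|e_1|^2}. \tag{6}$$

The variances of $V$ given $S$, $Y$ and $Z$ are $P$, $\frac P{1+P}$ and $P+\frac{P^2\Omega}{(1+P)^2}$. The equivocation in (5) therefore equals

$$\mathcal E(P,e_1,e_2)=\Big[\tfrac12\log\Big(1+P+\frac{P\min\{\Omega,0\}}{1+P}\Big)\Big]^+. \tag{7}$$

Now return to (1) in weak interference. For $P\in[0,P_2]$, let $(u,v)\in\mathbb R\times\mathbb R^k$ maximize

$$\Phi=D+\frac{(\sqrt{P_1}+au)^2D}{D+|w|^2},\quad D=1+a^2(P_2-u^2-|v|^2),\quad w=g_1+av, \tag{8}$$

subject to $u^2+|v|^2\le P_2-P$. Appendix B shows that the maximizer is unique. The Pareto boundary of the capacity region [8] consists of the pairs

$$R_1=\tfrac12\log\frac{\Phi}{1+a^2P},\qquad R_2=\mathsf C(P). \tag{9}$$

At the maximizer put

$$\beta=1-\frac{1+a^2P}{D},\qquad K=I-\frac{\beta ww^T}{D+\beta|w|^2},$$

$$e_1=(1-\beta)K^{1/2}w,\qquad e_2=K^{1/2}\big(g_2+v-\beta w/a\big). \tag{10}$$

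*Theorem 2:* (equivocation at capacity) Let $0<|a|<1$, and let $b,g_1,g_2$ be arbitrary. Every code sequence that achieves the pair (9) satisfies

$$\lim_{n\to\infty}\tfrac1nH(W_2|Y_1)=\mathcal E(P,e_1,e_2).$$

*Proof:* See Appendix B. We split an arbitrary optimal code into two dirty paper layers and apply Theorem 1 to the second.

*Corollary 1:* In weak interference, perfect secrecy is possible at a point (9) with $P>0$ if and only if $\Omega\ge0$. In that case every code sequence achieving the point has it. Secrecy leaves the whole capacity region intact if and only if $\Omega\ge0$ for all $P\in(0,P_2]$.

*Corollary 2:* In weak interference, all code sequences achieving points (9) are perfectly secret if

$$\operatorname{Var}(g_2^TS\,|\,g_1^TS)\ge\frac{a^2(1+P_2)^2}{1+a^2P_2}.$$

Indeed, uniqueness and symmetry make $v$ and $e_1$ multiples of $g_1$. Cauchy–Schwarz then gives $\Omega\ge\operatorname{Var}(g_2^TS|g_1^TS)-a^2(1+P)^2/(1+a^2P)$, and the last fraction increases with $P$.

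*Remark 1:* The Gaussian form of the outer bound [11, (15)] would give $R_e\le\mathsf C(P_2)-\mathsf C(a^2P_2)$. By Corollary 2, that bound does not hold for (1).

### C. The Region Below Capacity

The next result allows vector inputs and outputs, $Y_j=H_{j1}X_1+H_{j2}X_2+H_{jS}S+Z_j$, and it allows $P_1=0$.

*Theorem 3:* (optimality of Gaussian coding) Suppose that $H_{12}^TH_{12}\preceq H_{22}^TH_{22}$, which for (1) means $|a|\le1$. If $0\le\mu_1\le\mu_2$ and $\mu_e\ge0$, then $\mu_1R_1+\mu_2R_2+\mu_eR_e$ has the same maximum over $\mathcal C$ as over $\mathcal G$.

*Proof:* See Appendix C. The arbitrary state gains make the channel non-degraded. We enhance receiver 2 until it dominates receiver 1, without changing the Gaussian rates.

*Corollary 3:* Taking $P_1=\mu_1=0$ gives the whole capacity-equivocation region of the multi-antenna dirty paper wiretap channel under the condition of Theorem 3. The model of [6] is a special case.

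*Theorem 4:* (failure of Gaussian coding) In (1), let $k=1$, $0<|a|<1$, $g_1\ne0$ and

$$g_2=\frac{a(1+P_2)}{1+a^2P_2}\,g_1 .$$

For every sufficiently small $\mu>0$, some triple $(R_1,R_e,R_e)\in\mathcal C$ has a value of $\mu R_1+R_e$ larger than the maximum over $\mathcal G$. For each such $\mu$, the same holds for all sufficiently close gains $(a,g_1,g_2)$.

*Proof:* See Appendix D. We give the primary receiver a periodic pattern that is independent of the state and tells it almost nothing more about $V$.

## IV. CONCLUSIONS

In weak interference, the secrecy of a single-antenna code with Pareto-optimal rates is fixed by its rates and the channel. Below capacity, Gaussian coding is optimal for the weights $\mu_1\le\mu_2$, but it does not describe the whole region. The remaining boundary is open. All results concern normalized equivocation.

## APPENDIX A: PROOF OF THE THEOREM 1

### A. Tools:

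For blocks, a star denotes the single-letter Gaussian model with the same second moments. Unless stated otherwise, each new noise is standard and independent of all earlier variables.

Linear estimation gives $h(O|O',A)\le nh^*(O|O')$. For standard $S$ this implies

$$I(S;O|A)\ge nI^*(S;O)-I(A;S). \tag{11}$$

For a one-row block $X$, the function $\varphi(t)=\frac1nI(X;\sqrt tX+N|A)$ has derivative $m(t)/2$, where $m$ is the minimum mean-square error per letter [20]. Using an extra observation linearly gives $m(t+s)\le m(t)/(1+sm(t))$, so $m'\le-m^2$. Hence $\varphi$ and $e^{2\varphi}$ are concave, as in [21].

Call $O$ *smooth given $A$* if $O=O_0+\sigma N$ with $\sigma>0$ and $N$ standard and independent of $(O_0,A)$. The first lemma is a variant of the continuity bound in [15].

*Lemma 1:* If $O$ has $d$ rows and is smooth given $A$, then for any block $O'$,

$$\tfrac1n\big[h(O'|A)-h(O|A)\big]\le\sqrt d\,\|O'-O\|/\sigma+\|O'-O\|^2/(2\sigma^2).$$

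*Proof:* Let $p$ be the density of $O$ given $A$. The Hessian of $-\log p$ is at most $\sigma^{-2}I$, and its gradient at $O$ is $\mathbb E[N|O,A]/\sigma$. Expand $h(O'|A)\le-\mathbb E\log p(O'|A)$ around $O$ and use Cauchy–Schwarz. ∎

We apply Lemma 1 in both directions, to pairs of smooth blocks.

*Lemma 2:* (Talagrand [22], applied conditionally) Let $\langle O,O\rangle=K\succ0$ and $h(O|A)\ge n(h^*(O)-\delta)$. On an enlarged probability space there is a block $G$ with i.i.d. $\mathcal N(0,K)$ columns, independent of $A$, such that $\|O-G\|^2\le2\lambda_{\max}(K)\delta$.

Whenever we enlarge the space, the new variables are drawn conditionally independently of those not involved.

### B. Code Structure:

Let $S$ be standard, $\langle X,S\rangle=0$, $\|X\|^2=P\ge0$ and $Y=X+g^TS+N$. Put

$$\alpha=\frac P{1+P},\quad V=X+\alpha g^TS,\quad c=\frac{g}{1+P+\alpha|g|^2},\quad R=S-cV.$$

Then $\langle R,V\rangle=0$ and $K:=\langle R,R\rangle=I-\alpha cg^T\succ0$. Write $\epsilon=\sqrt\delta\log(1/\delta)$.

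*Lemma 3:* Let $0<\delta\le\frac12$, and suppose that

$$I(X,S;Y|A)+I(A;S)\le n\big(I^*(S;Y)+\delta\big). \tag{12}$$

(a) For $t>0$ and $0<\eta\le\frac12$, we have $I(V;\sqrt tV+N''|A,Y)\le n(t\delta/\eta+\eta|g|^2)$.

(b) There are blocks $V^\dagger$ and $G^\dagger$ with

$$\|V-V^\dagger\|+\|R-G^\dagger\|=O(\epsilon),$$

such that $(A,V^\dagger)$ has the law of $(A,V)$, and $G^\dagger$ has i.i.d. $\mathcal N(0,K)$ columns and is independent of $(A,V^\dagger)$. The implied constant is locally bounded in $(P,g)$.

*Proof:* Put $l=(1-\alpha)g$, so that $Y=V+l^TS+N$. Add the observation $S_\eta=\sqrt{\eta/(1-\eta)}\,l^TS+N'$, and rotate $O=(Y,S_\eta)$ into

$$Y_\eta=\sqrt{1-\eta}\,Y+\sqrt\eta\,S_\eta,\qquad V_\eta=\sqrt\eta\,Y-\sqrt{1-\eta}\,S_\eta .$$

The rotated noises are independent, and the signal in $V_\eta$ is $\sqrt\eta V$. In the Gaussian model, $O$ and $Y_\eta$ observe $g^TS$ at the same signal-to-noise ratio, since

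$$1-\alpha+\frac{\eta(1-\alpha)^2}{1-\eta}=\frac{(1-\eta\alpha)^2}{(1-\eta)(1+(1-\eta)P)}.$$

Thus $I^*(S;O)=I^*(S;Y_\eta)$. In that model $S$ and $V$ are therefore independent given $Y_\eta$, and also given $O$.

By (12) and linear estimation of $S_\eta$ from $Y$,

$$I(X,S;O|A)+I(A;S)\le n\big(I^*(S;O)+\delta\big). \tag{13}$$

By (11), $I(X,S;Y_\eta|A)+I(A;S)\ge nI^*(S;O)$. Subtracting gives $I(V;V_\eta|A,Y_\eta)\le n\delta$. Concavity in the signal-to-noise ratio now yields

$$I(V;\sqrt tV+N''|A,O)\le nt\delta/\eta,\qquad \|V-\mathbb E[V|A,O]\|^2\le2\delta/\eta. \tag{14}$$

Removing $S_\eta$ from the conditioning costs at most $I(S;S_\eta)\le n\eta|g|^2$. This proves (a).

For (b), take $\eta=\frac12$ and write $\mathbb E^*[S|O]=\Xi O$. By (13), $h(S|A,O)\ge n(h^*(S|O)-\delta)$. Lemma 2 gives

$$S=\Xi O+G+e,\qquad\|e\|^2\le2\delta,$$

where $G$ is Gaussian with column covariance $\operatorname{Cov}^*(S|O)\succ0$ and is independent of $(A,O)$.

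Keep $A$ fixed and run the following Markov chain from $(X_0,S_0)=(X,S)$. Generate $O_j$ from $(X_j,S_j)$ with fresh noise $N_j$. Then draw $(X_{j+1},S_{j+1},G_j)$ from the conditional law of $(X,S,G)$ given $(A,O_j)$.

Each $(A,X_j,S_j)$ has the law of $(A,X,S)$. The blocks $\zeta_j=\Xi N_j+G_j$ are i.i.d. Gaussian and independent of $(A,X_0,S_0)$. By (14), $\|V_{j+1}-V_j\|^2\le8\delta$.

The block $\Xi O-cV$ is orthogonal to $V$, because $S-\Xi O$ and $R$ are. Its signal part is therefore $\Theta R$ for a fixed matrix $\Theta$. Hence

$$R_{j+1}=\Theta R_j+\zeta_j+e_j',\qquad\|e_j'\|=O(\sqrt\delta).$$

In the Gaussian model, resampling $S$ given $O$ while keeping $V$ preserves the joint law. So $K=\Theta K\Theta^T+\langle\zeta_0,\zeta_0\rangle$, and $K^{-1/2}\Theta K^{1/2}$ has operator norm less than one.

Choose $m=O(\log(1/\delta))$ with $\Theta^m=O(\sqrt\delta)$. Let $G'$ be an independent block with $\mathcal N(0,K)$ columns, and set

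$$G^\dagger=\Theta^mG'+\sum_{j<m}\Theta^{m-1-j}\zeta_j,\qquad V^\dagger=V_0.$$

These have the required laws, and $\|R_m-G^\dagger\|=O(\sqrt\delta)$ and $\|V_m-V^\dagger\|\le m\sqrt{8\delta}$. Since $(A,X_m,S_m)$ has the law of $(A,X,S)$, part (b) follows. ∎

### C. Equivocation Computation:

It suffices to treat small $\delta$. Put $A=(B,W)$ and write $X=\theta^TS+\tilde X$ with $\langle\tilde X,S\rangle=0$. Then

$$\tfrac1nI(W;Y|B)=\mathsf C(\|\tilde X\|^2)-\big[h^*(Y)-\tfrac1nh(Y|B)\big]-\big[\tfrac1nI(X,S;Y|A)-I^*(S;Y)\big].$$

Both brackets are nonnegative, so each is at most $\delta$, and $|\theta|^2\le P-\|\tilde X\|^2=O(\delta)$. The formula in (5) is locally Lipschitz in $(P,g,M)$. We may therefore absorb $\theta$ into the gains and assume $X=\tilde X$ and $\|X\|^2=P$. Lemma 3 then applies.

For $Q\in\{A,B\}$ define

$$f_Q(\gamma)=\tfrac1nI(V;\sqrt\gamma V+N|Q)\ \le\ \ell(\gamma):=\mathsf C(\gamma\|V\|^2).$$

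Each $O\in\{S,Y,Z\}$ is a linear function of $(V,R)$ and noise, and is smooth given $Q$. Replacing $(V,R)$ by $(V^\dagger,G^\dagger)$ turns $O$ into the output of a Gaussian channel with scalar input $V^\dagger$. Its signal-to-noise ratio $\gamma_O$ satisfies $\ell(\gamma_O)=I^*(V;O)=:I_O$. Lemma 1 gives

$$\tfrac1nh(O|Q)=h^*(O|V)+f_Q(\gamma_O)+O(\epsilon). \tag{15}$$

Now use the independence of $S$ and $A$, the two small brackets, and Costa's identity $I_Y-I_S=\mathsf C(P)>0$. Up to $O(\epsilon)$, equation (15) yields

$$f_A(\gamma_S)=I_S,\qquad f_A(\gamma_Y)=I_S,\qquad f_B(\gamma_Y)=I_Y.$$

These values determine both functions on bounded intervals, again up to $O(\epsilon)$:

1. Since $e^{2f_Q}$ is concave and $e^{2\ell}$ is affine, $f_A=\ell$ on $[0,\gamma_S]$ and $f_B=\ell$ on $[0,\gamma_Y]$.
2. Since $f_A$ is nondecreasing and concave, and $\gamma_Y>\gamma_S$, we have $f_A=I_S$ beyond $\gamma_S$.
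3. Since $f_B$ is nondecreasing and $f_B-f_A\le\frac1nH(W|B)$, we have $f_B=I_Y$ beyond $\gamma_Y$.

By (15) with $O=Z$,

$$\tfrac1nI(W;Z|B)=\min\{I_Z,I_Y\}-\min\{I_Z,I_S\}+O(\epsilon).$$

Subtracting this from $\frac1nH(W|B)=I_Y-I_S+O(\delta)$ gives (5). ∎

## APPENDIX B: PROOF OF THE THEOREM 2

Write $O\approx O'$ if $\|O-O'\|\to0$, and put $\nu=1+a^2P$.

### A. Uniqueness in (8):

We have $\Phi=\Sigma\,(1-|w|^2/F)$, where $F=D+|w|^2$ and $\Sigma=F+(\sqrt{P_1}+au)^2$. Here $\Sigma$ is affine in $(u,v)$, and $F$ is an affine function minus $a^2u^2$. Both factors of $\Phi$ are positive and concave.

By strict concavity of the logarithm, both factors are constant on the segment between any two maximizers. There $|w|^2=\kappa F$ for some $\kappa\ge0$. Second derivatives give $|\Delta v|^2=-\kappa(\Delta u)^2$, so $\Delta v=0$. Constancy of $\Sigma$ then gives $\Delta u=0$.

### B. Equality in the Converse:

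Let $\bar X_1=X_1/\|X_1\|$, or $0$ if $X_1=0$. Take the orthogonal decomposition

$$X_2=u_n\bar X_1+v_n^TS+\tilde X.$$

Put $w_n=g_1+av_n$, $D_n=1+a^2\|\tilde X\|^2$ and $\varphi_n(t)=\frac1nI(\tilde X;\sqrt t\tilde X+N|W_1,S)$. Fano's inequality gives

$$\tfrac1n\log M_2\le\varphi_n(1)+o(1)\le\mathsf C(\|\tilde X\|^2)+o(1).$$

Concavity of $e^{2\varphi_n}$ then gives $\varphi_n(a^2)\ge\mathsf C(a^2P)-o(1)$. By maximum entropy and (11),

$$\begin{aligned}
\tfrac1n[h(Y_1)-h(Z_1)]&\le\tfrac12\log\big((\|X_1\|+au_n)^2+D_n+|w_n|^2\big),\\
\tfrac1n[h(Y_1|W_1)-h(Z_1)]&\ge\mathsf C(|w_n|^2/D_n)+\varphi_n(a^2).
\end{aligned}\tag{16}$$

Subtracting bounds $R_1$ by (9), because $\Phi$ increases strictly with $D$ and with the squared amplitude of $\bar X_1$. The code achieves (9), so all these bounds are asymptotically tight. By uniqueness, $(u_n,v_n,D_n)\to(u,v,D)$, and $\varphi_n(a^2)\to\mathsf C(a^2P)$.

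The concave function $e^{2\varphi_n}$ equals $1$ at $0$, tends to $\nu$ at $a^2\in(0,1)$, and is at least $1+P-o(1)$ at $1$. Hence

$$\varphi_n(t)\to\mathsf C(tP),\qquad0\le t\le1. \tag{17}$$

In particular $\frac1n\log M_2\to\mathsf C(P)$. This settles the case $P=0$, so assume $P>0$.

### C. Splitting the Code:

By concavity, the derivatives in (17) converge on $(0,1)$. Choose $\tau_n\to0$ slowly enough that $2\varphi_n'(\tau_n)\to P$. Define

$$L=\sqrt{\tau_n}\tilde X+N,\quad A=(W_1,L),\quad X'=\mathbb E[\tilde X|A,S],\quad X''=\tilde X-X'.$$

Then $\|X''\|^2\to P$, $\langle X',S\rangle=0$ and $\nu+a^2\|X'\|^2\to D$. Since $I(\tilde X;L)=o(n)$ and $H(W_1|Y_1)=o(n)$,

$$I(A,W_2;S)=o(n),\qquad I(W_2;A,S)=o(n),\qquad I(W_2;A|Y_1)=o(n). \tag{18}$$

Moreover,

$$\tfrac1n\big[h(aX''+Z_1|A,S)-h(Z_1)\big]=\varphi_n(a^2+\tau_n)-\varphi_n(\tau_n)\to\tfrac12\log\nu .$$

By Lemma 2, $aX''+Z_1\approx\sqrt\nu N^\circ$ for a standard $N^\circ$ independent of $(A,S)$.

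### D. The Primary Layer:

Put $Y^\circ=aX'+w_n^TS+\sqrt\nu N^\circ$. Up to a function of $W_1$, we have $Y_1\approx Y^\circ$. Lemma 1 and the tightness of (16) give

$$I(X',S;Y^\circ|A)\le n\,\mathsf C(|w|^2/D)+o(n).$$

Thus (12) holds with $\delta\to0$ for the input $aX'/\sqrt\nu$ and the gain $w_n/\sqrt\nu$. With fresh channel noise it also holds for $(A,W_2)$ in place of $A$, by (18) and because conditioning lowers entropy.

The codeword in Lemma 3 is $U/\sqrt\nu$, where $U=aX'+\beta_nw_n^TS$ and $\beta_n\to\beta$. Its residual covariance tends to the matrix $K$ of (10). Lemma 3(b) provides $U^\dagger$ and a standard $G$, independent of $(A,W_2,U^\dagger)$, such that

$$U\approx U^\dagger,\qquad S\approx c'U^\dagger+K^{1/2}G \tag{19}$$

for a fixed vector $c'$.

For fixed $\sigma>0$, put $\tilde U=U^\dagger+\sigma N$. We claim that

$$I(W_2;\tilde U|A)=o(n),\qquad I(W_2;\tilde U|A,Y_1)=o(n). \tag{20}$$

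By Lemma 1 we may replace $U^\dagger$ by $U$ in this claim. The first relation then follows from (18), since $U$ is a function of $(A,S)$.

The second quantity is at most $h(\tilde U|A,Y_1)-h(\sigma N)$. Lemma 1, applied to $(\tilde U,Y_1)$ and to $Y_1$, replaces $Y_1$ by $Y^\circ$ at a cost $o(n)$. Lemma 3(a), with $\eta$ arbitrarily small, proves the claim.

Now let $\sigma=\sigma_n\to0$ slowly enough to preserve (20), and put $B=(A,\tilde U)$. By (18) and (20),

$$H(W_2|B)=n\mathsf C(P)+o(n),\qquad H(W_2|B,Y_1)=H(W_2|Y_1)+o(n). \tag{21}$$

### E. The Cognitive Layer:

Substitute $X'=(U-\beta_nw_n^TS)/a$ and (19) into (1). Up to functions of $B$,

$$Y_1\approx\hat Y_1:=aX''+e_1^TG+Z_1,\qquad Y_2\approx\hat Y_2:=X''+e_2^TG+Z_2.$$

By Lemma 1, $I(W_2;Y_j|B)=I(W_2;\hat Y_j|B)+o(n)$. Reliability and (21) give $I(W_2;\hat Y_2|B)=n\mathsf C(P)+o(n)$.

The state $G$ is standard and independent of $(B,W_2)$. Rescaling $X''$ by a factor tending to one ensures $\|X''\|^2\le P$ and preserves these relations. Theorem 1 with $\delta\to0$ gives $\frac1nH(W_2|B,\hat Y_1)\to\mathcal E(P,e_1,e_2)$, and (21) completes the proof. ∎

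## APPENDIX C: PROOF OF THE THEOREM 3

### A. Rate Bounds:

Given a code, let $\tilde X$ be the residual of $X_2$ after linear regression on $(X_1,S)$. Put $\xi=(\tilde X;S)$ and $K_0=\langle\xi,\xi\rangle$. After deleting null directions of $\tilde X$, we have $K_0\succ0$. For $\Gamma\succeq0$ let $O_\Gamma=\Gamma^{1/2}\xi+N$, and define

$$F_1(\Gamma)=\tfrac1nI(\xi;O_\Gamma|W_1),\qquad F_2(\Gamma)=\tfrac1nI(\xi;O_\Gamma|W_1,W_2),$$

$$\Psi(K,\Gamma)=\tfrac12\log\det(I+K\Gamma).$$

The function $\Delta=\Psi(K_0,\cdot)-F_1$ is a normalized conditional divergence from a Gaussian law, and $J=F_1-F_2=\frac1nI(W_2;O_\Gamma|W_1)$. By data processing, $\Delta$, $J$ and $F_2$ are nonnegative and nondecreasing in $\Gamma$.

Given $W_1$, the output $Y_j$ is equivalent to some $O_{\Gamma_j}$. The hypothesis says that the $\tilde X$-blocks satisfy $(\Gamma_1)_{XX}\preceq(\Gamma_2)_{XX}$. Up to $o(1)$, Fano's inequality gives

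$$R_1\le I^*(X_1;Y_1)+\Delta(\Gamma_1),\qquad R_2\le J(\Gamma_2),\qquad R_e\le J(\Gamma_2)-J(\Gamma_1). \tag{22}$$

Fix $0<\lambda<1$ and $0\le\mu\le1-\lambda$. Let $K$ maximize

$$\lambda\Psi(K,\Gamma_1)+\tfrac{1-\lambda}2\log\det K_{SS}-\Psi(K,\Gamma_2)$$

over $0\preceq K\preceq K_0$. Its state block satisfies $K_{SS}\succ0$. Put $i=\Psi(K_0,\cdot)-\Psi(K,\cdot)$ and $\rho=-\frac12\log\det K_{SS}$.

Consider the Gaussian law with the code's second moments, constant $U$, and $V$ independent of $X_1$ with $\operatorname{Cov}(\xi|V)=K$. After precoding, it has

$$r_1=I^*(X_1;Y_1),\qquad r_2=i(\Gamma_2)-\rho,\qquad r_e=i(\Gamma_2)-i(\Gamma_1). \tag{23}$$

### B. Enhancement:

Write $\tilde\Gamma=(I+\Gamma K)^{-1}\Gamma$. Completing squares gives

$$\begin{aligned}
x^T\tilde\Gamma x&=\min_y\big[(x-K^{1/2}y)^T\Gamma(x-K^{1/2}y)+|y|^2\big],\\
x^T\Gamma x&=\max_y\big[(x+K^{1/2}y)^T\tilde\Gamma(x+K^{1/2}y)-|y|^2\big].
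\end{aligned}\tag{24}$$

Thus $\Gamma\mapsto\tilde\Gamma$ is an order isomorphism onto $\{T\succeq0:K^{1/2}TK^{1/2}\prec I\}$. Also, $i(\Gamma)=\frac12\log\det(I+(K_0-K)\tilde\Gamma)$.

Let $T_S=\operatorname{diag}(0,K_{SS}^{-1})$. The first-order conditions at $K$ give $\Lambda,\Lambda_0\succeq0$ with $\Lambda K=0$, $\Lambda_0(K_0-K)=0$ and

$$\tilde\Gamma_2+\Lambda_0=\lambda\tilde\Gamma_1+(1-\lambda)(T_S+\Lambda)=:\tilde\Gamma_+ . \tag{25}$$

Since $K^{1/2}T_SK^{1/2}$ is a projection and $\lambda>0$, this defines a finite $\Gamma_+\succeq\Gamma_2$. It satisfies $i(\Gamma_+)=i(\Gamma_2)$.

For a vector $x$ with zero state part, (24) and (25) give

$$x^T\Gamma_1x\le x^T\Gamma_2x\le x^T\Gamma_+x\le\lambda x^T\Gamma_1x+(1-\lambda)x^T\Lambda x.$$

So $\Lambda_{XX}$ dominates both $(\Gamma_1)_{XX}$ and $(\Gamma_+)_{XX}$. For $\varepsilon>0$ and large $t$, the matrix

$$\Gamma'=\Lambda+\varepsilon I+\operatorname{diag}(0,tI)$$

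therefore dominates $\Gamma_1$ and $\Gamma_+$. By (24), $\tilde\Gamma'\to T_S+\Lambda$ as $t\to\infty$ and then $\varepsilon\to0$. Hence $\tilde\Gamma_1\preceq T_S+\Lambda$, and (25) gives $\Gamma_1\preceq\Gamma_+$.

### C. An Entropy Inequality:

Let $M$ be the per-letter error covariance of $\xi$ given $(W_1,W_2,O_{\Gamma_+})$. If $\Gamma-\Gamma_+$ is semidefinite, then

$$F_2(\Gamma)-F_2(\Gamma_+)\le\tfrac12\log\det\big(I+(\Gamma-\Gamma_+)M\big). \tag{26}$$

For $\Gamma\succeq\Gamma_+$, this is the maximum entropy bound for the extra observation.

For $\Gamma=\Gamma_+-Q$ with $Q\succeq0$, split $O_{\Gamma_+}$ into $O_\Gamma$ and $O_Q$. Given $(W_1,W_2,O_\Gamma)$, the per-letter Fisher information of $O_Q$ is $\mathcal J=I-Q^{1/2}MQ^{1/2}$. Stam's inequality [23], applied to $\mathcal J^{1/2}O_Q$, and Jensen's inequality bound the conditional entropy of $O_Q$ below by $\frac n2\log\det(2\pi e\mathcal J^{-1})$. This is (26).

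The right side of (26) is concave in $M$. At $M_K=K(I+\Gamma_+K)^{-1}$, its value is $\Psi(K,\Gamma)-\Psi(K,\Gamma_+)$ and its gradient is

$$\tfrac12(I+\Gamma_+K)(\tilde\Gamma-\tilde\Gamma_+)(I+K\Gamma_+).$$

Put $\hat F=F_2-\Psi(K,\cdot)$. The tangent bound at $M_K$ gives

$$\hat F(\Gamma)-\hat F(\Gamma_+)\le\operatorname{tr}\big[\Upsilon(\tilde\Gamma-\tilde\Gamma_+)\big]$$

for a matrix $\Upsilon$ that does not depend on $\Gamma$.

Apply this to $\Gamma_1$ and $\Gamma'$ with weights $\lambda$ and $1-\lambda$. By (25), the trace terms cancel in the limit. Since $S$ is independent of the messages and $\Lambda K=0$,

$$\hat F(\Gamma')\ge\tfrac k2\log(1+t)-\tfrac12\log\det(I+tK_{SS})-\tfrac\varepsilon2\operatorname{tr}K\ \longrightarrow\ \rho .$$

Therefore

$$\hat F(\Gamma_+)\ge\lambda\hat F(\Gamma_1)+(1-\lambda)\rho. \tag{27}$$

### D. The Weighted Sum:

In (22), use $J(\Gamma_2)\le J(\Gamma_+)$ and $J=i-\Delta-\hat F$. With (23) and (27), up to $o(1)$,

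$$\mu R_1+(1-\lambda)R_2+\lambda R_e\le\mu r_1+(1-\lambda)r_2+\lambda r_e+\big[(\mu+\lambda)\Delta(\Gamma_1)-\Delta(\Gamma_+)\big].$$

The bracket is nonpositive, because $\mu+\lambda\le1$ and $\Gamma_1\preceq\Gamma_+$.

By continuity in the weights, assume $\mu_2,\mu_e>0$. Let $\mathcal R$ be the convex hull of all vectors (23). Since $R_e\le R_2$, for every $s\in(0,\mu_e]$,

$$\mu_1R_1+\mu_2R_2+\mu_eR_e\le\sup_{\mathcal R}\big[\mu_1r_1+(\mu_2+\mu_e-s)r_2+sr_e\big].$$

This extends to $s=0$, because $r_e$ is bounded on $\mathcal R$. By the minimax theorem, the minimum of the right side over $s$ is

$$\sup_{\mathcal R}\big[\mu_1r_1+\mu_2r_2+\mu_e\min\{r_2,r_e\}\big].$$

If $r_2\ge0$, (3) gives a point of $\mathcal G$ with at least the value in brackets. If $r_2<0$, the point $(r_1,0,0)$ does, using a constant $V$. ∎

## APPENDIX D: PROOF OF THE THEOREM 4

### A. The Best Gaussian Law:

For a Gaussian law, let a circle denote a variable minus its conditional mean given $(U,X_1)$. Let $K_1$ be the covariance of $(X_2^\circ,S^\circ)$. After precoding, $\mu r_1+r_e$ is an upper semicontinuous function of the input covariance, $K_1$ and $\operatorname{Cov}(X_2,S|U,V,X_1)$. These range over a compact set, so a maximizer exists. Its value bounds $\mu R_1+R_e$ on $\mathcal G$.

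Put $\kappa=aP_2/(1+a^2P_2)$ and $T_0=X_2+\kappa g_1S$. The choice of $g_2$ gives the identity

$$(X_2+g_2S)^2+\frac{(g_1-ag_2)^2}{1-a^2}S^2=(aX_2+g_1S)^2+(1-a^2)T_0^2.$$

So, given $X_1$, the output $Y_2$ is a degraded version of $(Y_1,\sqrt{1-a^2}\,T_0+N)$. Also $T_0^\circ-\kappa Y_1^\circ=(1-a\kappa)X_2^\circ-\kappa Z_1$. Therefore

$$r_e\le\mathsf C\big((1-a^2)\operatorname{Var}(T_0^\circ|Y_1^\circ)\big)\le\mathsf C(P_2)-\mathsf C(a^2P_2). \tag{28}$$

Equality requires $K_1=\operatorname{diag}(P_2,q)$ for some $q\le1$. Then $X_2$ is uncorrelated with $(X_1,S)$, and

$$r_1\le\tfrac12\log\frac{q\,(1+P_1+a^2P_2+g_1^2)}{1+a^2P_2+g_1^2q},$$

which increases strictly with $q$. Independent full-power inputs, a constant $U$ and a precoded $V=T_0$ attain (28), and they attain this bound with $q=1$. Comparison with this law shows that the maximizers satisfy $r_1>0$ and $K_1\to\operatorname{diag}(P_2,1)$ as $\mu\to0$.

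For $K_1\succ0$, the inverses of the covariances of $(X_2^\circ,S^\circ)$ given $Y_2^\circ$ and given $Y_1^\circ$ differ by a matrix with exactly one positive eigenvalue. Hence a single linear form $T$ in $(X_2^\circ,S^\circ)$, the top generalized eigenvector, maximizes $r_e$ in (4). Take $V$ to be its precoded version.

The top eigenvalue is simple, so $T\to T_0$ after scaling. Since $T_0$ is Costa's auxiliary variable for receiver 2, we get $r_2\to\mathsf C(P_2)$. Thus $r_2>r_e>0$ for small $\mu$.

### B. A Periodic Perturbation:

Choose $\omega=S^\circ+xX_2^\circ$ independent of $T$ given $Y_1^\circ$. In the limit $\mu\to0$, we have $x=0$ and $\mathbb E[\omega|Y_1^\circ]\ne0$. Put $\omega'=\omega+s(X_2^\circ-\mathbb E[X_2^\circ|S^\circ])$ and

$$\chi=\operatorname{Var}(\omega|S^\circ)-\operatorname{Var}(\omega'|S^\circ),\qquad \eta=\chi+\operatorname{Var}(\omega'|Y_1^\circ,T)-\operatorname{Var}(\omega|Y_1^\circ).$$

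In the same limit,

$$\eta=\big[(1-s\kappa g_1)^2-1\big]\operatorname{Var}(S^\circ|Y_1^\circ)-s^2P_2.$$

This is positive for a small $s$ with $s\kappa g_1<0$. Fix such an $s$. Then $\eta>0$ for all small $\mu$.

Define the bounded function

$$f=\sin(t\omega)-e^{-t^2\chi/2}\sin(t\omega').$$

For jointly Gaussian variables, $\mathbb E[\sin(t\omega)|O]=e^{-t^2\operatorname{Var}(\omega|O)/2}\sin(t\,\mathbb E[\omega|O])$. Hence $\mathbb E[f|S^\circ]=0$ and

$$\mathbb E[f|Y_1^\circ,T]=e^{-t^2\operatorname{Var}(\omega|Y_1^\circ)/2}\Big(\sin\big(t\,\mathbb E[\omega|Y_1^\circ]\big)+O(e^{-t^2\eta/2})\Big).$$

Let $m_1$ and $m_2$ be the second moments of $\mathbb E[f|Y_1^\circ]$ and $\mathbb E[f|Y_1^\circ,T]$. The last display shows that $m_2/m_1\to1$ as $t\to\infty$. Fix $t$ with $m_2-m_1<\mu m_1$.

Append to $U$ a binary variable $U'$ that equals $\pm1$ with conditional probabilities $(1\pm\varepsilon f)/2$. The law of the inputs is unchanged, and $U'$ is independent of $(U,X_1,S)$. Expanding the binary entropy in (2) shows that

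$$r_1\text{ rises by }I(U';Y_1^\circ)=\tfrac{\varepsilon^2}2m_1+O(\varepsilon^4),$$

$$r_e\text{ falls by }I(U';T|Y_1^\circ)=\tfrac{\varepsilon^2}2(m_2-m_1)+O(\varepsilon^4),$$

and $r_2$ falls by $O(\varepsilon^2)$. For small $\varepsilon$, the value $\mu r_1+r_e$ strictly increases and $r_2>r_e>0$ still holds. By (3), the triple $(r_1,r_e,r_e)$ is achievable.

Finally, the rates of this fixed law are continuous in the gains, while the Gaussian maximum is upper semicontinuous in them. The strict inequality therefore persists nearby. ∎
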